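\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bbm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\1}{\mathbbm{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\txi}{\widetilde{\xi}}
\newcommand{\tphi}{\widetilde{\phi}}
\newcommand{\kb}[1]{|#1\rangle\!\langle#1|}
\allowdisplaybreaks

\title{Optimal $s$-hypothesis testing with circuits of linear size\\ and logarithmic depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
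\maketitle

\begin{abstract}
In $s$-hypothesis testing, the type II error probability of a test between two quantum states $\rho$ and $\sigma$ is minimised while its $s$-th power is required to bound the type I error probability. Salzmann and Datta showed that, with arbitrary measurements on $n$ copies, this minimum decays at a rate $\xi_s(\rho\|\sigma)$ built from the Petz--R\'enyi divergences. We strengthen their theorem. For any two finite-dimensional states with non-orthogonal supports and any $s>0$, the minimal error probability is attained up to a factor $1+o(1)$ by a circuit with $O(n)$ gates and depth $O(\log n)$. Here ancillas and ideal two-qudit gates on arbitrary pairs are allowed, and the readout may be noisy. For every fixed positive level of readout noise, we also determine the optimal error exponent at all depths $\Delta_n\to\infty$ with $2^{\Delta_n}=o(n)$. It is a divergence $\txi_s(\rho\|\sigma)$ built from the sandwiched R\'enyi divergences, which is strictly smaller than $\xi_s(\rho\|\sigma)$ for all non-commuting states of full rank. For these states and noisy readout, the size and the depth of our circuits are of optimal order. For perfect readout we prove depth lower bounds under additional restrictions on the circuits.
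\end{abstract}

\section{Introduction}

An experimenter holds $n$ copies of a quantum system and has to choose between the null hypothesis $H_0:\rho^{\otimes n}$ and the alternative hypothesis $H_1:\sigma^{\otimes n}$. A strategy for doing so is a \emph{test} $0\le\Lambda\le\1$, whose type I and type II error probabilities are
\[
\alpha(\Lambda):=\Tr\big((\1-\Lambda)\rho^{\otimes n}\big),\qquad \beta(\Lambda):=\Tr\big(\Lambda\sigma^{\otimes n}\big).
\]
If the first is only kept below a constant, the best decay rate of the second is the Umegaki relative entropy $D(\rho\|\sigma)$ \cite{HP,ON}. If both count equally, the best rate is the quantum Chernoff divergence \cite{Aud,NS}. Salzmann and Datta \cite{SD} joined these two settings by the task of \emph{$s$-hypothesis testing}, with figure of merit
\begin{equation}\label{eq:Q}
Q^{(s)}(\rho^{\otimes n}\|\sigma^{\otimes n}):=\min\big\{\beta(\Lambda)\,\big|\,\alpha(\Lambda)\le\beta(\Lambda)^s,\ 0\le\Lambda\le\1\big\}.
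\end{equation}
Their main theorem, which rests on the quantum Hoeffding bound \cite{Hay,Nag}, states that for all finite-dimensional states and all $s>0$
\begin{equation}\label{eq:SD}
\lim_{n\to\infty}\frac{-\log Q^{(s)}(\rho^{\otimes n}\|\sigma^{\otimes n})}{n}=\xi_s(\rho\|\sigma):=\sup_{0\le t\le1}\frac{-\log\Tr(\rho^t\sigma^{1-t})}{1-t+st}.
\end{equation}

The value of the optimal error is by now understood far beyond its exponent. Cheng and Liu \cite{CL} showed that the Bayesian error is within a factor $2$ of that of the classical Nussbaum--Szko{\l}a distributions, and a refined Chernoff expansion is given in \cite{NBHWX}. Like \eqref{eq:SD}, these results allow every measurement on the $n$ copies.

Less is known about the resources which the measurement needs. For commuting states one only has to count letters. In general one can use permutation invariance and the Schur transform \cite{BCH}, which leads to circuits of polynomial size at fixed dimension. The sequential measurement of \cite{CL}, which follows Li \cite{Li} in treating the eigenspaces of both hypotheses in order of decreasing eigenvalue, is optimal up to a constant factor. However, it has one step for each eigenvalue. For pure states a small quantum memory suffices \cite{BCZ}, whereas for mixed states local measurements are in general inferior to collective ones \cite{Cal}.

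\medskip
\noindent This raises the following question: \emph{how large and how deep must a quantum circuit be in order to perform $s$-hypothesis testing optimally?}
\medskip

\noindent We show that \eqref{eq:SD} remains true for circuits of linear size and logarithmic depth, and that such circuits even reach the minimum \eqref{eq:Q} up to a factor tending to one. We also show that, with noisy readout, \eqref{eq:SD} is replaced below logarithmic depth by a formula of the same shape with a different R\'enyi divergence. We are not aware of earlier results of either kind for general mixed states, even for $s=1$.

Several ingredients come from earlier work. Our circuit starts from a coarse version of the sequential measurement of \cite{CL}, with a bounded number of steps. The coarsening can cost an exponential factor, and our main step is to remove this loss by two exponentially small rotations. These are implemented with the two-isometry construction of Szegedy \cite{Sze} and with oblivious amplitude amplification \cite{BCCKS}. The comparison with the optimal test uses the quadratic lower bound of Nussbaum and Szko{\l}a \cite{NS}, which also underlies the harmonic mean in \cite{CL}.

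Sandwiched divergences are known to govern measurements on disjoint blocks of copies \cite{HT}; see \cite{MH} for a related comparison with two-outcome measurements. A shallow circuit need not split into blocks, so our converse needs a different argument. It differentiates the acceptance probability along a path of non-Hermitian matrices, in the spirit of Russo's formula in percolation theory \cite{Rus}.

\subsection*{Main results and layout of the paper}

Throughout, $\rho$ and $\sigma$ are states on a Hilbert space $\cH$ of finite dimension $d\ge2$, and \emph{their supports are not orthogonal}. (Otherwise one copy distinguishes them perfectly.) Powers of positive semi-definite operators are taken on the support, and $\|\cdot\|_p$ denotes the Schatten $p$-norm.

A \emph{circuit} acts on $d$-level wires. Of these, $n$ carry the copies, and the others are ancillas prepared in $|0\rangle$. A \emph{gate} is an arbitrary unitary on any one or two wires, and it may depend on $n$. The \emph{size} is the number of gates, and the \emph{depth} is the number of layers of non-overlapping gates. At the end all wires are measured in the computational basis. Each symbol is then independently replaced by a uniformly random one with probability $\eta\in[0,1)$, the \emph{readout noise}. The decision is an arbitrary, possibly randomised, function of the resulting string.

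Let $\cT_n(\Delta,G)$ be the set of tests obtained in this way with depth at most $\Delta$ and size at most $G$, and put $\cT_n(\Delta):=\cT_n(\Delta,\infty)$. For a set $\cT$ of tests on $n$ copies, let
\[
Q^{(s)}[\cT]:=\inf\big\{\beta(\Lambda)\,\big|\,\alpha(\Lambda)\le\beta(\Lambda)^s,\ \Lambda\in\cT\big\}.
\]

\begin{itemize}
\item Our first result strengthens \eqref{eq:SD}. It is proved in Section~\ref{sec:fast}.
\begin{theorem}\label{thm:fast}
For all $s>0$ and $\eta\in[0,1)$ there is a constant $C=C(\rho,\sigma,s,\eta)$ such that
\[
\lim_{n\to\infty}\frac{Q^{(s)}[\cT_n(C\log n,\,Cn)]}{Q^{(s)}(\rho^{\otimes n}\|\sigma^{\otimes n})}=1 .
\]
In particular, these circuits attain the exponent $\xi_s(\rho\|\sigma)$.
\end{theorem}

\item Our second result, proved in Section~\ref{sec:shallow}, concerns smaller circuits. With $z=z(t):=\max\{t,1-t\}$, define
\begin{equation}\label{eq:txi}
\txi_s(\rho\|\sigma):=\sup_{0\le t\le1}\frac{-\log\Tr\Big[\big(\sigma^{\frac{1-t}{2z}}\rho^{\frac tz}\sigma^{\frac{1-t}{2z}}\big)^{z}\Big]}{1-t+st}.
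\end{equation}
\begin{theorem}\label{thm:shallow}
Let $s>0$. If $\eta\in(0,1)$, $\Delta_n\to\infty$ and $2^{\Delta_n}=o(n)$, then
\begin{equation}\label{eq:shallow}
\lim_{n\to\infty}\frac{-\log Q^{(s)}[\cT_n(\Delta_n)]}{n}=\txi_s(\rho\|\sigma).
\end{equation}
Moreover, $\limsup_n-\frac1n\log Q^{(s)}[\cT_n]\le\txi_s(\rho\|\sigma)$ when $\cT_n$ consists of the tests given by any one of the following classes of circuits:
\begin{enumerate}
\item circuits of size $G_n=o(n)$, if $\eta\in(0,1)$;
\item circuits without ancillas and of depth $\Delta_n$ with $4^{\Delta_n}=o(n)$, if $\eta=0$ and $\rho,\sigma$ have full rank;
\item circuits over a fixed finite set of gates with algebraic entries and of depth $\Delta_n$ with $2^{\Delta_n}\le\frac12\log_dn$, if $\eta=0$ and $\rho,\sigma$ have full rank.
\end{enumerate}
\end{theorem}

\item Section~\ref{sec:div} collects the properties of $\txi_s$. In particular, $\txi_s<\xi_s$ for non-commuting states of full rank. For such states and $\eta>0$, neither $C\log n$ nor $Cn$ in Theorem~\ref{thm:fast} can therefore be replaced by a function of smaller order.
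\end{itemize}

We prove no depth lower bound when perfect readout, pure ancillas and arbitrary $n$-dependent gates are all allowed at once.

\section{A second one-parameter family of divergences $\txi_s(\rho\|\sigma)$}\label{sec:div}

For $t\in[0,1]$ and $z=\max\{t,1-t\}$ we write
\[
\phi(t):=\Tr(\rho^t\sigma^{1-t}),\qquad \Gamma_t:=\sigma^{\frac{1-t}{2z}}\rho^{\frac t{2z}},\qquad \tphi(t):=\|\Gamma_t\|_{2z}^{2z}.
\]
Thus $\tphi(t)$ is the trace in \eqref{eq:txi}. Both $\phi$ and $\tphi$ are positive and continuous, so the suprema in \eqref{eq:SD} and \eqref{eq:txi} are finite and attained.

We will use the Araki--Lieb--Thirring inequality \cite{Ara}, which says that for $X,Y\ge0$
\begin{equation}\label{eq:ALT}
r\mapsto\Tr\big[(X^{1/2r}Y^{1/r}X^{1/2r})^r\big]\quad\text{is non-increasing on }(0,\infty).
\end{equation}
By a theorem of Hiai \cite{Hiai}, this function is strictly decreasing unless $XY=YX$.

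\begin{lemma}[General properties of $\txi_s$]\label{lem:props}$ $
\begin{enumerate}
\item For $s>0$ we have $\txi_s(\rho\|\sigma)\le\xi_s(\rho\|\sigma)$. For states of full rank, equality holds if and only if they commute.
\item We have $\txi_s(\rho\|\sigma)=\frac1s\txi_{1/s}(\sigma\|\rho)$ and $\lim_{s\to0}\txi_s(\rho\|\sigma)=D(\rho\|\sigma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $z\le1$, \eqref{eq:ALT} gives $\tphi\ge\phi$, with equality for commuting states. For non-commuting states of full rank we have $\tphi(0)=\tphi(1)=1$ and $\tphi(1/2)=\|\sqrt\sigma\sqrt\rho\|_1<1$. The supremum in \eqref{eq:txi} is then attained at some $t\in(0,1)$, where $z<1$ and hence $\tphi(t)>\phi(t)$. This proves the first statement.

The reciprocity relation follows from the substitution $t\mapsto1-t$. For $1/2\le t<1$, the quotient $-\log\tphi(t)/(1-t)$ is the sandwiched R\'enyi divergence, which tends to $D(\rho\|\sigma)$ as $t\to1$ \cite{MDSFT,WWY}. Therefore $\liminf_{s\to0}\txi_s\ge D$. The reverse inequality follows from $\txi_s\le\xi_s\le D$, see \cite{SD}.
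\end{proof}

The next lemma is the known pinching argument \cite{HT}.

\begin{lemma}\label{lem:pinch}
For $t\in(0,1)$ and $m\in\mathbb N$ there is an orthonormal basis of $\cH^{\otimes m}$ whose outcome distributions $P_0$ and $P_1$ under $\rho^{\otimes m}$ and $\sigma^{\otimes m}$ satisfy $\sum_yP_0(y)^tP_1(y)^{1-t}\le(m+1)^d\,\tphi(t)^m$.
\end{lemma}

\begin{proof}
By symmetry let $t\ge1/2$. For each of the at most $(m+1)^d$ eigenprojections $F$ of $\sigma^{\otimes m}$, choose a basis of its range which diagonalises $F\rho^{\otimes m}F$. Its contribution to the sum is $\Tr[(F(\Gamma_t\Gamma_t^*)^{\otimes m}F)^t]$. This is at most $\tphi(t)^m$, because compression does not increase the ordered eigenvalues.
\end{proof}

For the converse we need a path of matrices of trace one, which in general are not Hermitian.

\begin{lemma}\label{lem:path}
There are a constant $C_0=C_0(\rho,\sigma)$ and a continuous path $(Z_t)_{t\in[0,1]}$, smooth on $[0,\frac12]$ and on $[\frac12,1]$, such that $\Tr Z_t=1$ and
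\[
Z_t=\sigma^{\frac{1-t}{2z}}V_t\,\rho^{\frac t{2z}},\qquad \frac{d}{dt}Z_t=\sigma^{\frac{1-t}{2z}}V'_t\,\rho^{\frac t{2z}}
\]
for matrices $V_t,V_t'$ with $\|V_t\|_{p}=\tphi(t)^{-1/2z}$ and $\|V'_t\|_{p}\le C_0\|V_t\|_{p}$. Here $p\in[2,\infty]$ is the H\"older conjugate of $2z$.
\end{lemma}

\begin{proof}
Define $Z_t$ by taking $V_t:=\Gamma_t(\Gamma_t^*\Gamma_t)^{z-1}/\tphi(t)$. The singular value decomposition of $\Gamma_t$ gives the value of $\|V_t\|_p$ and shows that $\Tr Z_t=\Tr(V_t\Gamma_t^*)=1$.

For every $t$, the rank of $\Gamma_t$ equals that of $\sigma^0\rho^0$. The non-zero spectrum of $\Gamma_t^*\Gamma_t$ thus stays in a compact subset of $(0,\infty)$, and the holomorphic functional calculus shows that $V_t$ is smooth on both closed half-intervals. Since $Z_t=\sigma^0Z_t\rho^0$, the same relation holds for the derivative, and we may take $V'_t:=\sigma^{-\frac{1-t}{2z}}(\frac d{dt}Z_t)\rho^{-\frac t{2z}}$. The bound on $V'_t$ follows by compactness.
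\end{proof}

\section{$s$-hypothesis testing in logarithmic depth}\label{sec:fast}

We first rewrite the figure of merit. All our classes of circuits satisfy the hypothesis of the following lemma, since decisions may be randomised.

\begin{lemma}\label{lem:max}
If $\cT$ is closed under the maps $\Lambda\mapsto(1-x)\Lambda+x\1$ for $x\in[0,1]$, then
\[
Q^{(s)}[\cT]=\inf_{\Lambda\in\cT}\max\big\{\alpha(\Lambda)^{1/s},\beta(\Lambda)\big\}.
\]
\end{lemma}

\begin{proof}
If $\alpha(\Lambda)\le\beta(\Lambda)^s$, the maximum equals $\beta(\Lambda)$. Otherwise, by continuity, some mixture $\Lambda'$ of $\Lambda$ and $\1$ satisfies $\beta(\Lambda')=\alpha(\Lambda')^{1/s}\le\alpha(\Lambda)^{1/s}$.
\end{proof}

We call a sequence of circuits \emph{fast} if it has size $O(n)$ and depth $O(\log n)$. The standard facts which we need about fast circuits are in Lemma~\ref{lem:circuits} of the appendix.

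For the rest of this section, fix $s>0$ and positive numbers $\alpha_n,\beta_n$ such that
\begin{equation}\label{eq:rates}
\frac{-\log\alpha_n}n\to s\,\xi_s,\qquad\frac{-\log\beta_n}n\to\xi_s,\qquad \alpha(\Lambda_n)\le\alpha_n,\quad\beta(\Lambda_n)\le\beta_n
\end{equation}
for some tests $\Lambda_n$, where $\xi_s=\xi_s(\rho\|\sigma)$. All statements are for sufficiently large $n$.

Write $\rho=\sum_ip_i\kb{u_i}$ and $\sigma=\sum_jq_j\kb{v_j}$ in orthonormal eigenbases. Put $c_{ij}:=\langle u_i|v_j\rangle$ and $\cE:=\{(i,j)\,|\,p_iq_jc_{ij}\ne0\}$. Bold indices denote strings of length $n$ and the associated products. We rescale the hypotheses to
\[
A:=\rho^{\otimes n}/\alpha_n,\qquad B:=\sigma^{\otimes n}/\beta_n .
\]
In sums over pairs $(\bi,\bj)\in\cE^n$ we abbreviate $a=p_\bi/\alpha_n$, $b=q_\bj/\beta_n$ and $c=c_{\bi\bj}$.

The next lemma is the only property of the tests $\Lambda_n$ that we need in the non-commuting case.

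\begin{lemma}\label{lem:weights}
Let $L:=\lceil\log n\rceil$. There is a function $h_n:\mathbb R\to[0,1]$ which is $0$ on $(-\infty,-L)$, is $1$ on $[L,\infty)$, and is constant on each cell $[k/L,(k+1)/L)$, $k\in\mathbb Z$, such that $x:=h_n(\log(a/b))$ satisfies
\begin{equation}\label{eq:weights}
\sum_{\cE^n}a\,|1-x|^2|c|^2\le1+o(1),\qquad\sum_{\cE^n}b\,|x|^2|c|^2\le1+o(1).
\end{equation}
\end{lemma}

\begin{proof}
Start from the complex numbers $x=\langle u_\bi|\Lambda_n|v_\bj\rangle/c$. For these, the two sums are at most $\Tr(A(\1-\Lambda_n)^2)\le1$ and $\Tr(B\Lambda_n^2)\le1$. Replacing $x$ by the nearest point of $[0,1]$ increases neither sum.

Next, on the pairs for which $\log(a/b)$ lies in a given cell, replace $x$ by its mean with respect to the weights $b|c|^2$. By Jensen's inequality the second sum does not increase. The first increases by a factor at most $e^{1/L}$, because $a/b$ is constant on the cell up to that factor.

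Finally, set $x=0$ where $a<e^{-L}b$. This lowers the second sum. By the triangle inequality it raises the square root of the first by at most $(\sum_{a<e^{-L}b}a x^2|c|^2)^{1/2}=O(e^{-L/2})$. Setting $x=1$ where $a\ge e^Lb$ is treated symmetrically.
\end{proof}

Let $t\in[0,1]$ attain the supremum in \eqref{eq:SD}. Consider the probability distribution
\[
\pi_{ij}:=p_i^tq_j^{1-t}|c_{ij}|^2/\phi(t)
\]
on $\cE$, extended by zero, with marginals $\pi_{i\cdot}$ and $\pi_{\cdot j}$. By \eqref{eq:rates}, $\phi(t)^n/(\alpha_n^t\beta_n^{1-t})=e^{o(n)}$. Hence, uniformly in $\mathcal S\subseteq\cE^n$,
\begin{equation}\label{eq:tilt}
\sum_{\mathcal S}\min\{a,b\}|c|^2\le\sum_{\mathcal S}a^tb^{1-t}|c|^2=e^{o(n)}\,\pi^{\otimes n}(\mathcal S).
\end{equation}

\begin{lemma}\label{lem:gamma}
For $(i,j)\in\cE$ let $r_{ij}:=|c_{ij}|\sqrt{\pi_{i\cdot}\pi_{\cdot j}}/\pi_{ij}$. If $\rho\sigma\ne\sigma\rho$, then
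\[
\gamma:=-\frac12\sum_{\cE}\pi_{ij}\log r_{ij}>0 .
\]
\end{lemma}

\begin{proof}
Both $\pi'_{ij}:=\pi_{i\cdot}|c_{ij}|^2$ and $\pi''_{ij}:=\pi_{\cdot j}|c_{ij}|^2$ are probability distributions on $\{1,\dots,d\}^2$, and $4\gamma=D(\pi\|\pi')+D(\pi\|\pi'')\ge0$. If $\gamma=0$, then $\pi=\pi'=\pi''$. Comparing the matrix elements $\langle u_i|\cdot|v_j\rangle$ then gives
\[
Z:=\rho^t\sigma^{1-t}/\phi(t)=\sum_i\pi_{i\cdot}\kb{u_i}=\sum_j\pi_{\cdot j}\kb{v_j}.
\]
So $Z$ is Hermitian and commutes with both states. If $0<t<1$, the Hermiticity of $\rho^t\sigma^{1-t}$ already forces $\rho$ and $\sigma$ to commute. If $t=1$ or $t=0$, then $\rho\sigma$ equals $\phi(1)Z\sigma$ or $\phi(0)\rho Z$. It is therefore Hermitian, and again the states commute.
\end{proof}

Until the end of Lemma~\ref{lem:estimates}, assume that $\rho$ and $\sigma$ do not commute. We choose three constants $\theta,\delta,\eps>0$, in this order.

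Let $n_{ij}$ denote the number of occurrences of $(i,j)$ in $(\bi,\bj)$. Choose $\theta$ with $\theta\sum_\cE|\log r_{ij}|\le\gamma$. Then
\begin{equation}\label{eq:box}
\prod_\cE r_{ij}^{\,n_{ij}}\le e^{-\gamma n}\quad\text{at every integer point of the box}\quad |n_{ij}-n\pi_{ij}|\le\theta n,\ \ (i,j)\in\cE.
\end{equation}
We call a pair in $\cE^n$ \emph{typical} if its counts lie in this box. By Hoeffding's inequality, the other pairs have $\pi^{\otimes n}$-probability at most $2d^2e^{-2\theta^2n}$. Put
\[
\delta:=\tfrac12\min\{\gamma,\theta^2\},\qquad w:=\min\Big\{s\xi_s+\sum_\cE\pi_{ij}\log p_i,\ \ \xi_s+\sum_\cE\pi_{ij}\log q_j\Big\}.
\]
The \emph{level} of a positive number $y$ is $\frac1n\log y$. By \eqref{eq:rates} and Hoeffding's inequality there is $\eps>0$ with
\begin{equation}\label{eq:conc}
\pi^{\otimes n}\Big(\big|\tfrac1n\log\min\{a,b\}-w\big|\ge\delta/2\Big)\le e^{-2\eps n}.
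\end{equation}

The levels of the non-zero eigenvalues of $A$ and $B$ stay in a bounded set. Cover this set by disjoint consecutive intervals $I_1>I_2>\dots>I_M$, independent of $n$, such that one of them is $I_m=(w-\delta,w+\delta]$ and all others have length at most $\eps$. Let $E_k$ and $F_k$ be the spectral projections of $A$ and $B$ for the eigenvalues with level in $I_k$. Set
\[
E_{\le k}:=\sum_{l\le k}E_l,\qquad F_{\le k}:=\sum_{l\le k}F_l,\qquad X_k:=E_kA^{1/2},\qquad Y_k:=F_kB^{1/2}.
\]

Let $\Omega$ be the set of typical pairs for which $\min\{a,b\}$ has level in $I_m$, with one exception: we leave out the pairs with $|\log(a/b)|\le L$ for which $a$ and $b$ have levels in different intervals. With $x$ from Lemma~\ref{lem:weights}, define
\[
T_0:=\sum_\Omega(1-x)\,c\,|u_\bi\rangle\!\langle v_\bj|,\qquad T_1:=\sum_\Omega x\,c\,|u_\bi\rangle\!\langle v_\bj|,\qquad K_0:=T_0^*-T_0,\qquad K_1:=T_1-T_1^* .
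\]
On $\Omega$ we have $x=1$ if the level of $a$ is not in $I_m$, and $x=0$ if the level of $b$ is not in $I_m$. Hence
\begin{equation}\label{eq:supp}
T_0=E_mT_0F_{\le m},\qquad T_1=E_{\le m}T_1F_m .
\end{equation}

The operators $K_0$ and $K_1$ generate the two small rotations. Let $J$ be the isometry which appends ancillas in the state $|0\rangle$.

\begin{lemma}\label{lem:rotation}
For $e\in\{0,1\}$ we have $\|T_e\|_\infty\le e^{-\gamma n}$, and there is a fast circuit $U_e$ such that for all operators $X$ on $\cH^{\otimes n}$
\begin{equation}\label{eq:rotation}
\|U_eJX-J(\1+K_e)X\|_2\le2\|K_e^2X\|_2 .
\end{equation}
\end{lemma}

\begin{proof}
We treat $T_0$ and $U_0$. The other case differs only by exchanging $1-x$ for $x$ and by a sign. Define isometries $S_0,S_1:\cH\to\mathbb C^d\otimes\mathbb C^d$ by
\[
S_0|u_i\rangle=\sum_{j:(i,j)\in\cE}\sqrt{\frac{\pi_{ij}}{\pi_{i\cdot}}}\,|i,j\rangle,\qquad S_1|v_j\rangle=\sum_{i:(i,j)\in\cE}\sqrt{\frac{\pi_{ij}}{\pi_{\cdot j}}}\,\frac{c_{ij}}{|c_{ij}|}\,|i,j\rangle .
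\]
If the marginal vanishes, take $|i,1\rangle$ or $|1,j\rangle$ as the image instead. For $(i,j)\in\cE$ we have $S_0^*\kb{i,j}S_1=(c_{ij}/r_{ij})|u_i\rangle\!\langle v_j|$. Therefore
\begin{equation}\label{eq:factor}
T_0=(S_0^*)^{\otimes n}\,\Theta\,S_1^{\otimes n},\qquad\Theta:=\sum_\Omega(1-x)\Big(\prod_\cE r_{ij}^{\,n_{ij}}\Big)\kb{\bi,\bj},
\end{equation}
and \eqref{eq:box} gives the norm bound.

We say that a circuit $W$ \emph{encodes} the operator $J^*WJ$. Let $(\nu_{ij})$ be an integer point of the box at which the product in \eqref{eq:box} is largest. The diagonal entries of $2\Theta$ are
\begin{equation}\label{eq:entries}
\mathbf 1_\Omega\cdot(1-x)\cdot\Big(2\prod_\cE r_{ij}^{\,\nu_{ij}}\Big)\cdot\prod_\cE\min\{r_{ij},r_{ij}^{-1}\}^{|n_{ij}-\nu_{ij}|}.
\end{equation}
This is a product of $O(\log^2n)$ factors $\mu^y$, with $0^0=1$, where $\mu\in[0,1]$ does not depend on the pair and $y$ is a bit. The bits are the indicator of the complement of $\Omega$, the indicators of the $2L^2+2$ pieces of $h_n$, a constant bit, and the binary digits of the numbers $|n_{ij}-\nu_{ij}|$.

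On $\cE^n$, both $\log a$ and $\log b$ are affine functions of the counts. By Lemma~\ref{lem:circuits}, a fast circuit thus computes all these bits. A factor $\mu^y$ is encoded by rotating a fresh ancilla through the angle $\arccos\mu$, controlled on $y$. After uncomputing the bits we have a fast encoding of $2\Theta$. Each of $S_0,S_1$ is a single gate applied to a copy and an ancilla, so \eqref{eq:factor} gives a fast encoding $W_0$ of $2T_0$.

Now prepare a control register with amplitudes $(\frac1{\sqrt2},\frac12,\frac12)$, apply $\1$, $W_0^*$ or $-W_0$ according to its value, and undo the preparation. This fast circuit $W$ encodes $R/2$, where $R:=\1+K_0$. With the reflection $\Sigma:=2JJ^*-\1$, put $U_0:=-W\Sigma W^*\Sigma W$. Expanding the two reflections and using $R^*R=\1-K_0^2$, we find
\[
J^*U_0J=\tfrac32R-\tfrac12RR^*R=R\big(\1+\tfrac12K_0^2\big).
\]
Since $K_0^2\le0$, it follows that
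\[
J^*U_0^*(\1-JJ^*)U_0J=\1-(\1-K_0^2)\big(\1+\tfrac12K_0^2\big)^2=\tfrac34K_0^4+\tfrac14K_0^6\le K_0^4 .
\]
The left-hand side of \eqref{eq:rotation} is therefore at most $\frac12\|RK_0^2X\|_2+\|K_0^2X\|_2$, and $\|R\|_\infty\le2$ finishes the proof.
\end{proof}

For two sequences of operators we write $X\approx X'$ if $\|X-X'\|_2$ tends to zero exponentially in $n$. This relation is preserved by sums of boundedly many terms and by left multiplication with operators of bounded norm.

\begin{lemma}\label{lem:estimates}
The following relations hold.
\begin{enumerate}
\item For $k\ne m$ we have $F_{\le k}X_k\approx0$ and $E_{\le k}Y_k\approx0$.
\item We have $F_{\le m}X_m\approx(T_0+T_1)^*X_m$ and $E_{\le m}Y_m\approx(T_0+T_1)Y_m$.
\item If $T,T'\in\{T_0,T_1,T_0^*,T_1^*\}$, then $TT'X_m\approx0$ and $TT'Y_m\approx0$. Moreover, each of
\[
T_0X_m,\quad T_0^*Y_m,\quad T_1^*Y_m,\quad E_{\le m}T_0^*X_m,\quad F_{\le m}T_1Y_m
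\]
is $\approx0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first two statements we treat $X_k$, the argument for $Y_k$ being symmetric.

The quantity $\|F_{\le k}X_k\|_2^2$ is a sum of $a|c|^2$ over pairs for which both $a$ and $\min\{a,b\}$ have level in $I_k$. If $k\ne m$, then $a\le e^{\eps n}\min\{a,b\}$ on these pairs. By \eqref{eq:tilt} and \eqref{eq:conc}, the sum is at most $e^{-\eps n+o(n)}$.

For $k=m$, subtracting $(T_0+T_1)^*X_m$ removes exactly the pairs in $\Omega$ from this sum. On the atypical pairs we use $a\le e^{2\delta n}\min\{a,b\}$ and obtain at most $e^{2\delta n-2\theta^2n+o(n)}\le e^{-\theta^2n+o(n)}$. On the exceptional pairs left out of $\Omega$, we have $a\le e^L\min\{a,b\}$, and the level of $\min\{a,b\}$ is within $L/n$ of $w+\delta$. By \eqref{eq:conc} they contribute at most $e^{-2\eps n+o(n)}$.

For the third statement, \eqref{eq:tilt} and the definitions give
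\begin{gather*}
\|T_0\|_2,\ \|T_1\|_2\le\|E_{\le m}F_{\le m}\|_2\le e^{-n(w-\delta)/2+o(n)},\qquad
\|X_m\|_\infty,\ \|Y_m\|_\infty\le e^{n(w+\delta)/2}.
\end{gather*}
By \eqref{eq:supp}, a factor $E_{\le m}F_{\le m}$ or its adjoint can be inserted in each of the five listed products. For example, $T_0X_m=T_0(F_{\le m}E_{\le m})X_m$. Every product in the statement thus has one factor to be estimated in the $2$-norm as above, one further factor of operator norm at most $e^{-\gamma n}$, and the factor $X_m$ or $Y_m$. Its $2$-norm is at most $e^{(\delta-\gamma)n+o(n)}$, and $\delta\le\gamma/2$.
\end{proof}

We can now prove Theorem~\ref{thm:fast}, in a more general form which controls the two errors separately.

\begin{theorem}\label{thm:general}
Let $s>0$ and $\eta\in[0,1)$, and let $\alpha_n,\beta_n$ satisfy \eqref{eq:rates}. Then there are fast circuits whose tests $\Lambda'_n$ satisfy
\[
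\alpha(\Lambda_n')\le(1+o(1))\,\alpha_n,\qquad\beta(\Lambda_n')\le(1+o(1))\,\beta_n .
\]
\end{theorem}

\begin{proof}
We first let $\eta=0$ and write the decision on a single wire.

Suppose that $\rho$ and $\sigma$ commute, and use a common eigenbasis. Reject the strings with $p_\bi=0$ and accept those with $p_\bi>0=q_\bi$. Accept the remaining strings with probability $1$, $x_0$ or $0$, according to whether $\log(p_\bi/q_\bi)$ is above, at or below a threshold. By the Neyman--Pearson lemma, $x_0$ and the threshold can be chosen so that neither error exceeds that of $\Lambda_n$. This test has a fast circuit by Lemma~\ref{lem:circuits}, with one rotated ancilla supplying the randomness.

Now suppose that the states do not commute. We suppress $J$ from the notation and let operators on $\cH^{\otimes n}$ act trivially on the ancillas of $U_0$ and $U_1$. Let $\Pi_1,\dots,\Pi_{2M}$ be the projections
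\[
E_1,\ F_1,\ \dots,\ E_{m-1},\ F_{m-1},\ \ U_0^*E_mU_0,\ \ U_1^*F_mU_1,\ \ E_{m+1},\ F_{m+1},\ \dots,\ E_M,\ F_M .
\]
Perform the measurements $\{\Pi_l,\1-\Pi_l\}$ in this order. Accept $H_0$ if some outcome is positive and the first positive one has an odd index. To measure $E_k$ or $F_k$, one changes the basis of each copy, records a condition on the counts on a fresh wire, and changes the basis back. Since $M$ is constant, Lemmas~\ref{lem:rotation} and~\ref{lem:circuits} show that the whole procedure has a fast circuit. Let $\Lambda_n'$ be its test.

Say that $X$ \emph{stops at} $k$ if $\Pi_lX\approx0$ for all $l<k$ and $\Pi_kX\approx X$. In that case $(\1-\Pi_l)\cdots(\1-\Pi_1)X$ is $\approx X$ for $l<k$ and $\approx0$ for $l\ge k$. Every branch of the procedure other than ``first positive outcome at $k$'' thus sends $X$ to an operator $\approx0$. Consequently
\begin{equation}\label{eq:stop}
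(\1-\Lambda_n')^{1/2}X\approx0\ \text{ if $k$ is odd},\qquad(\Lambda_n')^{1/2}X\approx0\ \text{ if $k$ is even}.
\end{equation}
Define
\[
\widetilde X_m:=(\1-T_0^*)X_m,\qquad\widetilde Y_m:=(\1-T_1)Y_m,
\]
and $\widetilde X_k:=X_k$, $\widetilde Y_k:=Y_k$ for $k\ne m$. We claim that $\widetilde X_k$ stops at $2k-1$ and $\widetilde Y_k$ stops at $2k$.

For $k<m$ this is the first part of Lemma~\ref{lem:estimates}. For $k>m$, the same part and \eqref{eq:supp} show that each of $T_0,T_1,T_0^*,T_1^*$ sends $X_k$ and $Y_k$ to operators $\approx0$. By \eqref{eq:rotation}, both $U_0$ and $U_1$ then fix $X_k$ and $Y_k$ up to $\approx$, and the claim follows as before.

For $k=m$ we use \eqref{eq:supp} and the other two parts of Lemma~\ref{lem:estimates}. If $l<m$, then
\begin{align*}
E_l\widetilde X_m&=-E_lT_0^*X_m\approx0,& F_l\widetilde X_m&\approx F_lT_1^*X_m=0,\\
F_l\widetilde Y_m&=-F_lT_1Y_m\approx0,& E_l\widetilde Y_m&\approx E_lT_0Y_m=0 .
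\end{align*}
Next we apply \eqref{eq:rotation} and drop all terms containing at least two of the operators $T_0,T_1,T_0^*,T_1^*$. This gives
\begin{align*}
U_0\widetilde X_m&\approx X_m-T_0X_m\approx X_m,\\
E_mU_0\widetilde Y_m&\approx E_m(\1-T_0-T_1)Y_m+E_mT_0^*Y_m\approx0,\\
U_1\widetilde Y_m&\approx Y_m-T_1^*Y_m\approx Y_m .
\end{align*}
The first line shows that $\Pi_{2m-1}\widetilde X_m\approx\widetilde X_m$. The other two show that $\Pi_{2m-1}\widetilde Y_m\approx0$ and $\Pi_{2m}\widetilde Y_m\approx\widetilde Y_m$. This proves the claim.

We have $A^{1/2}=\sum_k\widetilde X_k+T_0^*X_m$ and $B^{1/2}=\sum_k\widetilde Y_k+T_1Y_m$. By \eqref{eq:stop},
\begin{align*}
\sqrt{\alpha(\Lambda_n')/\alpha_n}&=\|(\1-\Lambda_n')^{1/2}A^{1/2}\|_2\le\|T_0^*X_m\|_2+o(1)=\Big(\sum_\Omega a(1-x)^2|c|^2\Big)^{1/2}+o(1),\\
\sqrt{\beta(\Lambda_n')/\beta_n}&=\|(\Lambda_n')^{1/2}B^{1/2}\|_2\le\|T_1Y_m\|_2+o(1)=\Big(\sum_\Omega b\,x^2|c|^2\Big)^{1/2}+o(1).
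\end{align*}
Both right-hand sides are at most $1+o(1)$ by \eqref{eq:weights}.

Finally let $\eta>0$. Copy the decision bit to $N$ wires by a binary tree, and decide according to which of the two symbols representing the bit is read more often. By Hoeffding's inequality this adds at most $e^{-(1-\eta)^2N/2}$ to each error probability. For a sufficiently large $N=O(n)$, this is $o(\min\{\alpha_n,\beta_n\})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
By \eqref{eq:SD}, the numbers $\beta_n=Q^{(s)}(\rho^{\otimes n}\|\sigma^{\otimes n})$ and $\alpha_n=\beta_n^s$ satisfy \eqref{eq:rates}. Theorem~\ref{thm:general} and Lemma~\ref{lem:max} bound the quotient by $1+o(1)$. It is at least $1$ by definition.
\end{proof}

\begin{remark}
The same circuits solve the Bayesian problem with fixed positive priors up to a factor $1+o(1)$. If $p_n$ is its minimal error and $\Lambda_n$ is an optimal test, apply Theorem~\ref{thm:general} with $s=1$, $\alpha_n=\alpha(\Lambda_n)+p_n/n$ and $\beta_n=\beta(\Lambda_n)+p_n/n$.
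\end{remark}

\section{$s$-hypothesis testing below logarithmic depth}\label{sec:shallow}

The converse rests on one property of shallow circuits: the event that a given copy matters for the decision is unlikely under \emph{both} hypotheses. For $\kappa\ge1$, we call a test $\Lambda$ on $\cH^{\otimes n}$ \emph{$\kappa$-stable} if for each $i\le n$ there are a Hermitian operator $M_i$ acting trivially on the $i$-th copy and an operator $0\le N_i\le\1$ such that
\begin{equation}\label{eq:stable}
-N_i\le\Lambda-M_i\le N_i,\qquad\Tr(N_i\rho^{\otimes n})\le\kappa\,\alpha(\Lambda),\qquad\Tr(N_i\sigma^{\otimes n})\le\kappa\,\beta(\Lambda).
\end{equation}

\begin{lemma}\label{lem:converse}
With $C_0$ from Lemma~\ref{lem:path}, every $\kappa$-stable test satisfies
\[
\max\big\{\alpha(\Lambda)^{1/s},\beta(\Lambda)\big\}\ge(2+C_0n\kappa)^{-2/\min\{1,s\}}\;e^{-n\txi_s(\rho\|\sigma)} .
\]
\end{lemma}

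\begin{proof}
Write $\alpha=\alpha(\Lambda)$, $\beta=\beta(\Lambda)$, $\rho_n=\rho^{\otimes n}$ and $\sigma_n=\sigma^{\otimes n}$. Put $y:=e^{n\txi_s}\max\{\alpha^{1/s},\beta\}$. We may assume $y\le1$. Since $\tphi(t)^{-1}\le e^{(1-t+st)\txi_s}$ and $2z\le2$, we have for all $t\in[0,1]$
\begin{equation}\label{eq:y}
\big(\alpha^t\beta^{1-t}\,\tphi(t)^{-n}\big)^{1/2z}\le y^{\min\{1,s\}/2}=:y_0 .
\end{equation}

Consider $f(t):=\Tr(\Lambda Z_t^{\otimes n})$ for the path of Lemma~\ref{lem:path}. At the endpoints, the Cauchy--Schwarz inequality and $\Tr Z_1=1$ give
\begin{equation}\label{eq:ends}
|f(0)|\le\|\Lambda\sigma_n^{1/2}\|_2\|V_0\|_2^n\le y_0,\qquad|1-f(1)|\le\|\rho_n^{1/2}(\1-\Lambda)\|_2\|V_1\|_2^n\le y_0 .
\end{equation}

Let $t\in(0,1)$, $t\neq\frac12$. The derivative $f'(t)$ is a sum of $n$ terms, the $i$-th of which has the traceless matrix $\frac d{dt}Z_t$ in the $i$-th tensor factor. In that term we may replace $\Lambda$ by $\Lambda-M_i$. H\"older's inequality then gives
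\begin{equation}\label{eq:deriv}
|f'(t)|\le C_0\,\tphi(t)^{-n/2z}\sum_{i=1}^n\Big\|\rho_n^{\frac t{2z}}(\Lambda-M_i)\,\sigma_n^{\frac{1-t}{2z}}\Big\|_{2z}.
\end{equation}
By \eqref{eq:stable}, $\Lambda-M_i=N_i^{1/2}R_iN_i^{1/2}$ with $\|R_i\|_\infty\le1$. For a state $\omega$ and $0<\tau\le1$, the bound $N_i\le\1$ and \eqref{eq:ALT} yield
\[
\|\omega^{\tau/2}N_i^{1/2}\|_{2/\tau}\le\|\omega^{\tau/2}N_i^{\tau/2}\|_{2/\tau}\le\big(\Tr(\omega N_i)\big)^{\tau/2}.
\]
We use this for $(\omega,\tau)=(\rho_n,t/z)$ and $(\omega,\tau)=(\sigma_n,(1-t)/z)$. Both values of $\tau$ are at most $1$ by the choice of $z$. By H\"older's inequality, each norm in \eqref{eq:deriv} is then at most $(\kappa\alpha^t\beta^{1-t})^{1/2z}$. With \eqref{eq:y} and $2z\ge1$ we obtain $|f'(t)|\le C_0n\kappa\,y_0$.

Integrating over $t$ and using \eqref{eq:ends} gives $1\le(2+C_0n\kappa)y_0$, which is the claim.
\end{proof}

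The \emph{light cone} of the $i$-th copy is built by starting from its wire and adding, layer by layer, the wires of all gates which meet the current set. In a circuit $U$ of depth $\Delta$ and size $G$ it has at most $\min\{2^\Delta,G+1\}$ wires. For every operator $O$ on the $i$-th copy, $UOU^*$ acts only on the light cone.

\begin{lemma}\label{lem:stable}
The test given by a circuit of depth $\Delta$ and size $G$ with a deterministic decision is $\kappa$-stable in each of the following cases. In the last two, $\rho$ and $\sigma$ have full rank, with all eigenvalues at least $\lambda>0$.
\begin{enumerate}
\item $\eta>0$ and $\kappa=(d/\eta)^{\min\{2^\Delta,G+1\}}$.
\item $\eta=0$, there are no ancillas, and $\kappa=d^{2^\Delta}\lambda^{-4^\Delta}$.
\item $\eta=0$, the gates come from a fixed finite set with algebraic entries, and $\kappa=\lambda^{-1}\exp(C_12^\Delta d^{2^\Delta})$, where $C_1$ depends only on $d$ and the gate set.
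\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be the circuit, $\cY$ the set of accepted strings and $S$ the light cone of the $i$-th copy.

For the first two cases, let $\partial$ be the set of strings whose membership in $\cY$ can be changed by altering symbols in $S$. The events $\partial$ and $\cY\setminus\partial$ depend only on the symbols $y_{S^c}$ outside $S$. Their POVM elements, which we take as $N_i$ and $M_i$, therefore act trivially on the $i$-th copy. Clearly $0\le\Lambda-M_i\le N_i$.

Each value of $y_{S^c}$ occurring in $\partial$ has both an accepted and a rejected completion. So \eqref{eq:stable} follows once we know that, under either hypothesis, the outcome distribution $P$ satisfies
\begin{equation}\label{eq:cond}
P(y_{S^c})\le\kappa\,P(y)\quad\text{for all strings }y .
\end{equation}
In the first case, the noise overwrites the symbols in $S$ by any prescribed values with probability $(\eta/d)^{|S|}$, which gives \eqref{eq:cond}.

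In the second case, let $y'$ agree with $y$ outside $S$. Then $U^*|y'\rangle=VU^*|y\rangle$, where $V$ is the conjugate by $U^*$ of a unitary on $S$. Following the circuit backwards, we see that $V$ acts on at most $2^\Delta|S|\le4^\Delta$ copies. Hence $V^*\omega^{\otimes n}V\le\lambda^{-4^\Delta}\omega^{\otimes n}$ for $\omega\in\{\rho,\sigma\}$, and $P(y')\le\lambda^{-4^\Delta}P(y)$. Summing over $y'$ gives \eqref{eq:cond}.

In the third case, let $\Pi:=U^*\sum_{y\in\cY}\kb y\,U$, so that $\Lambda=J^*\Pi J$. Let $\overline\Pi$ be the average of $W\Pi W^*$ over the $d^2$ Weyl operators $W$ on the $i$-th copy. It acts trivially on that copy, and $\Pi\le d^2\overline\Pi$ and $\1-\Pi\le d^2(\1-\overline\Pi)$. The Hermitian contraction $\Pi-\overline\Pi$ thus vanishes on the kernels of $\overline\Pi$ and $\1-\overline\Pi$. If $N$ is the support projection of $\overline\Pi(\1-\overline\Pi)$, it follows that $\pm(\Pi-\overline\Pi)\le N$.

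By Lemma~\ref{lem:gap}, the non-zero eigenvalues of $\overline\Pi(\1-\overline\Pi)$ are at least $g:=\exp(-C_12^\Delta d^{2^\Delta})$. Hence $gN\le\overline\Pi$ and $gN\le\1-\overline\Pi$. Take $M_i:=J^*\overline\Pi J$ and $N_i:=J^*NJ$. Averaging over the Weyl operators replaces the state of the $i$-th copy by $\1/d$, which is at most $\lambda^{-1}\rho$ and at most $\lambda^{-1}\sigma$. Therefore $\Tr((\1-M_i)\rho^{\otimes n})\le\alpha(\Lambda)/\lambda$ and $\Tr(M_i\sigma^{\otimes n})\le\beta(\Lambda)/\lambda$. This gives \eqref{eq:stable} with $\kappa=1/(\lambda g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
For the upper bounds, replace a randomised decision by the deterministic one which accepts exactly the strings with acceptance probability at least $1/2$. This at most doubles each error. In every case of the theorem, Lemma~\ref{lem:stable} shows that the resulting test is $\kappa_n$-stable, with $\log\kappa_n=o(n)$ uniformly over the class. By Lemmas~\ref{lem:max} and~\ref{lem:converse}, the limit superior is at most $\txi_s(\rho\|\sigma)$.

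It remains to prove achievability in \eqref{eq:shallow}. Fix $t\in(0,1)$ and $m$. Rotate a block of $m$ copies into the basis of Lemma~\ref{lem:pinch}, copy each symbol to a large fixed number of ancillas, and decode it by plurality. As this number grows, the decoded distributions tend to the noiseless ones. We can therefore arrange that the decoded distributions $P_0,P_1$ satisfy
\[
\sum_yP_0(y)^tP_1(y)^{1-t}\le\mu:=2(m+1)^d\,\tphi(t)^m .
\]
Run this circuit on $k=\lfloor n/m\rfloor$ blocks in parallel. The depth does not depend on $n$, so it is eventually at most $\Delta_n$.

Define $q$ by $q^{1-t+st}=\mu^k$, and accept when $P_0^{\otimes k}\ge q^{s-1}P_1^{\otimes k}$. By Markov's inequality,
\[
\alpha\le q^{(s-1)(1-t)}\mu^k=q^s,\qquad\beta\le q^{-(s-1)t}\mu^k=q .
\]
By Lemma~\ref{lem:max}, the limit inferior in \eqref{eq:shallow} is at least $-\log\mu/(m(1-t+st))$. Letting $m\to\infty$ and taking the supremum over $t\in(0,1)$ gives $\txi_s(\rho\|\sigma)$.
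\end{proof}

\appendix
\section{Elementary fast circuits}

Every unitary on a bounded number of wires is an exact product of a bounded number of gates. Bits are stored in two levels of a wire, and workspace which is returned to $|0\rangle$ is not displayed.

\begin{lemma}\label{lem:circuits}$ $
\begin{enumerate}
\item Consider strings of length $n$ over a fixed alphabet, with letter counts $n_x$. A fast circuit can write on fresh wires the binary digits of $|n_x-\nu_x|$ for given integers $\nu_x=O(n)$. It can also write the truth values of $O(\log^2n)$ conditions, each a Boolean combination of boundedly many affine inequalities in the counts with arbitrary real coefficients.
\item Inverses, controlled versions and products of boundedly many fast circuits are fast. So is the reflection about $|0\cdots0\rangle$ on $O(n)$ wires.
\end{enumerate}
\end{lemma}

\begin{proof}
A tree of carry-save adders computes the sum of $n$ bits in size $O(n)$ and depth $O(\log n)$, with bounded fan-in and fan-out \cite{Weg}. This gives the counts.

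An affine inequality cuts the finite set of count vectors into two parts. Consider the linear system asking for an affine function which is $\ge0$ on one part and $\le-1$ on the other. It is feasible, has boundedly many unknowns, and has integer coefficients of size at most $n$. By Cramer's rule, after clearing denominators, it has a solution in integers with $O(\log n)$ digits. Each inequality can thus be evaluated with $O(\log^2n)$ gates in depth $O(\log n)$. All of them can be evaluated in parallel on copies of the counts, as can the numbers $|n_x-\nu_x|$. The Boolean circuit becomes a quantum circuit, with constant overhead, if each gate writes on a fresh wire and the workspace is uncomputed at the end.

To control a circuit, copy the control bit along a binary tree to one wire per gate, apply the controlled gates, and uncompute the tree. For the reflection, compute the all-zero condition by a binary tree, apply a phase, and uncompute. The remaining statements are immediate.
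\end{proof}

\section{A spectral gap for algebraic gates}

\begin{lemma}\label{lem:gap}
In the third case of Lemma~\ref{lem:stable}, every non-zero eigenvalue of $\overline\Pi(\1-\overline\Pi)$ is at least $\exp(-C_12^\Delta d^{2^\Delta})$, where $C_1$ depends only on $d$ and the gate set.
\end{lemma}

\begin{proof}
Put $k:=2^\Delta$. Let $\mathbb F$ be a number field containing the entries of the gates, of the Weyl operators and of their adjoints. For a Weyl operator $W$ on the $i$-th copy, $UWU^*$ acts on $S$ and is a product of $O(k)$ of these matrices. Hence $U\overline\Pi U^*$ is block diagonal with respect to $y_{S^c}$, and each block $H$ has dimension at most $d^k$.

There is a positive integer $q\le e^{O(k)}$ such that $H':=qH(\1-H)$ has entries in the ring of integers of $\mathbb F$. Under every embedding $\mathbb F\to\mathbb C$, the image of $H'$ has operator norm at most $e^{O(k)}$, being a sum of boundedly many products of $O(k)$ bounded matrices, multiplied by $q$.

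The product $\chi$ of the non-zero eigenvalues of $H'$ is, up to sign, a coefficient of its characteristic polynomial. It is therefore a non-zero algebraic integer in $\mathbb F$, all of whose conjugates have modulus at most $e^{O(kd^k)}$. Its field norm has modulus at least $1$, so $\chi\ge e^{-O(kd^k)}$. Since all eigenvalues of $H'$ lie in $[0,q]$, every non-zero eigenvalue of $H(\1-H)$ is at least $\chi q^{-d^k}\ge e^{-O(kd^k)}$.
\end{proof}

\end{document}
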